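# The Exact Energy Cost of a Fixed Bandwidth Partition in Federated Learning Over Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how much energy federated learning (FL) can lose by keeping the uplink bandwidth partition fixed during a round. In the model of Yang, Chen, Saad, Hong, and Shikh-Bahaei, a user's subband is idle while that user computes. We compare their problem with the one in which bandwidth may be reassigned at any instant, optimizing time, bandwidth, power, CPU frequency, and local accuracy in both. The fixed-partition problem, previously treated as nonconvex, is shown to be convex after a change of variables. This yields the exact worst-case energy ratio over all numbers of users, channel gains, and workloads, as a function of the uplink load $\rho$, when hardware limits are inactive. The ratio is $1+(1.058\ldots+o(1))\sqrt\rho$ at light load and $(1/16+o(1))\rho^2/\ln^2\rho$ at heavy load. Under arbitrary hardware limits, extending the deadline by a factor $e/(e-1)$ removes the loss. Finally, optimal reassignment is proved to be strongly NP-hard for a prescribed accuracy.

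## I. Introduction

In each round of wireless FL, a device trains on its own data and then uploads the result to a base station (BS). Both steps need less energy when they are given more time, so they compete for the same deadline. Yang *et al.* [1] formulated this tradeoff for frequency division multiple access (FDMA). Each user owns a subband for the whole round and starts to upload when its computation ends.

This design leaves every subband unused during the first part of the round. The BS could lend that spectrum to users who finish early and repay it later. We ask how much energy such lending can save. It is not evident that the saving is bounded, because transmit energy grows exponentially with spectral efficiency and the users may be arbitrarily different.

Energy-aware uplink design for FL has been examined in [1]–[6]. The work in [2] optimized bandwidth for given computation times, and [3], [4] also optimized processor speeds. However, [1]–[4] assign each user a single bandwidth per round. Time sharing was considered in [5]. The authors of [6] obtained convex reformulations for time division and non-orthogonal access with given iteration counts. However, [5] and [6] separate the computation and upload phases. The schedules in [7], [8] overlap uploads with other users' computation in order to shorten a round. To our knowledge, no earlier work bounds the energy lost by a fixed partition, or shows that the full problem of [1], including the local accuracy, is convex.

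Our main result is the exact worst-case value of this loss. The contributions are as follows:

- We show that the energy minimization problem of [1] is a strictly convex program in suitable variables. The logarithmic substitution is that of geometric programming [9].
- We use this convexity to characterize the worst-case energy ratio at every load through a water-filling problem, for both prescribed and optimized local accuracy.
- We derive the light-load and heavy-load laws with sharp constants. We also find the deadline extension that compensates for a fixed partition under hardware limits.
- We prove that optimal reassignment is strongly NP-hard. The energy ratio is therefore also the exact approximation ratio of a convex program for an intractable problem.

Section II gives the model, and Section III treats the fixed partition. Section IV determines its energy cost. Section V evaluates the bounds, and Section VI concludes.

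## II. System Model

### A. Computation and Transmission Model

We adopt the model of [1], including its real-valued iteration counts. A BS serves $K$ users over a total bandwidth $B$. For a local accuracy $\eta\in(0,1)$, training takes $I_0=a/(1-\eta)$ rounds, where $a$ is a constant of the learning task. With deadline $T$, a round lasts $R=T/I_0$.

In each round, user $k$ executes $A_k\log_2(1/\eta)$ CPU cycles at frequency $f_k$, using energy $\kappa f_k^2$ per cycle. It finishes at time $\tau_k$ and then uploads $s$ nats. With bandwidth $b_k(t)$, power $p_k(t)$, channel gain $g_k$, and noise density $N_0$, we require

$$
\int_{\tau_k}^{R} b_k(t)\ln\!\Big(1+\frac{g_kp_k(t)}{N_0b_k(t)}\Big)dt\ge s,\qquad \sum_{k=1}^K b_k(t)\le B. \tag{1}
$$

The *hardware limits* are $f_k\le f_k^{\max}$ and a bound $p_k^{\max}$ on the average power over $[\tau_k,R]$. The objective is the total computation and transmission energy of all users over all rounds.

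In the *dynamic* problem, $b_k(t)$ and $p_k(t)$ are arbitrary nonnegative measurable functions. In the *static* problem, which is that of [1], user $k$ owns a constant bandwidth $b_k$ for the whole round and transmits at a constant power $p_k\le p_k^{\max}$.

### B. Normalized Form

Let $u_k=\tau_k/R\in(0,1)$, and let $r_k>0$ be the spectral efficiency of user $k$. Define

$$
n=\frac1{1-\eta},\qquad \rho=\frac{Kas}{BT},\qquad x_k=\frac{\rho n}{Kr_k},\qquad w(n)=n\ln\frac n{n-1},\qquad h(r)=\frac{e^r-1}{r}. \tag{2}
$$

Thus $x_k$ is user $k$'s share of the time–frequency area of a round. The uplink carries $\lambda=\rho n$ nats/s/Hz on average. We call $\rho$ the *load*. It depends only on the input data.

**Lemma 1.** Let $\alpha_k=\kappa(aA_k/\ln2)^3/T^2$ and $\beta_k=aN_0s/g_k$. Both problems amount to minimizing

$$
E(n,\boldsymbol u,\boldsymbol r)=\sum_{k=1}^K\Big(\alpha_k\frac{w(n)^3}{u_k^2}+\beta_k\,n\,h(r_k)\Big). \tag{3}
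$$

The respective constraints are

$$
\text{static:}\quad \sum_{k=1}^K\frac{x_k}{1-u_k}\le1, \tag{4}
$$

$$
\text{dynamic:}\quad \sum_{j:\,u_j\ge u_k}x_j\le1-u_k\quad\forall k. \tag{5}
$$

In both problems, the hardware limits are

$$
\frac{aA_k\,w(n)}{Tu_k\ln2}\le f_k^{\max},\qquad \frac{\beta_k\,n\,h(r_k)}{T(1-u_k)}\le p_k^{\max}. \tag{6}
$$

*Proof:* See Appendix A. □

Let $E_{\rm S}$ and $E_{\rm D}$ be the static and dynamic optimal values without (6). Since (4) implies (5), we have $E_{\rm S}\ge E_{\rm D}$. The quantity of interest is

$$
\Pi(\rho)=\sup_{K\ge1,\ \boldsymbol\alpha>0,\ \boldsymbol\beta>0}\ \frac{E_{\rm S}}{E_{\rm D}}. \tag{7}
$$

If the same accuracy $\eta$ is prescribed in both problems, this supremum depends only on $\lambda=\rho n$. We then write it as $\Pi_0(\lambda)$. Section IV-C returns to the hardware limits.

## III. Resource Allocation With a Fixed Partition

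**Theorem 1.** With or without (6), the static problem is a convex program in $(\ln n,\ln\boldsymbol u,\ln\boldsymbol r)$ with a strictly convex objective. If it is feasible, it has exactly one local minimizer, and this minimizer is global.

*Proof:* See Appendix B. □

The alternating method [1, Algorithm 3] need not reach this minimizer. Suppose that it starts with $p_k=p_k^{\max}$ for all $k$ and $\sum_kb_k=B$. Its first step selects the shortest feasible upload times. Its second step then has the current bandwidths and powers as its only feasible choice. Hence the powers never leave their limits.

Theorem 1 also lets us eliminate the gains and workloads from (7). We call the $2K$ numbers $w(n)^3/u_k^2$ and $nh(r_k)$ the *energy terms* of a point.

**Lemma 2.** We have $\Pi(\rho)\le P$ if and only if, for every $K$ and every point satisfying (5), some point satisfying (4) has each energy term at most $P$ times as large. The same holds for $\Pi_0$, with $n$ kept fixed.

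*Proof:* See Appendix B. □

## IV. Energy Cost of the Fixed Partition

### A. Exact Characterization

Suppose that a user may spend $e^\ell$ times more energy per nat. Its spectral efficiency can then rise from $r$ to $\hat r=h^{-1}(e^\ell h(r))$, where $h(0)=1$. The area it needs per nat is multiplied by

$$
q_\ell(r)=r/\hat r. \tag{8}
$$

**Lemma 3.** For $\ell>0$, the function $q_\ell$ is concave, nondecreasing, and Lipschitz on $[0,\infty)$. It satisfies

$$
\frac r{r+2\ell}\le q_\ell(r)\le\min\Big\{\frac r{r+\ell},\ \frac{(1+\ell/3)\,r}{r+2\ell}\Big\}. \tag{9}
$$

For $r>1$, it also satisfies $q_\ell(r)\ge(r-1)/(r-1+\ell)$.

*Proof:* See Appendix C. □

For $0<\theta<1$ and $\ell,\lambda>0$, define

$$
U(\theta,\ell,\lambda)=\sup\Big\{\int_0^1\frac{q_\ell(r(u))}{1-\theta u}\,du\ :\ r(\cdot)\ge0,\ \int_0^1r(u)\,du=\lambda\Big\}. \tag{10}
$$

By Lemma 3, this is a concave water-filling problem with one constraint. The profile $r(u)$ describes how a dynamic schedule spreads its traffic over the round. The factor $\theta$ describes how much the static design shortens the computation times. The static design may also replace the accuracy parameter $n$ by another value $m$.

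**Theorem 2.** Let $P>1$. For $n,m>1$, put

$$
\theta=\sqrt{\frac{w(m)^3}{P\,w(n)^3}},\qquad \ell=\ln\frac{Pn}{m}, \tag{11}
$$

and call $m$ *admissible* if $\theta<1$ and $\ell>0$. Then $\Pi(\rho)\le P$ if and only if every $n>1$ has an admissible $m$ with

$$
\frac mn\,U(\theta,\ell,\rho n)\le1. \tag{12}
$$

For a prescribed accuracy, $\Pi_0(\lambda)\le P$ if and only if

$$
U(P^{-1/2},\ln P,\lambda)\le1. \tag{13}
$$

*Proof:* See Appendix D. □

Theorem 2 determines both ratios at every load. The number of users, their gains and workloads, and the upload order no longer appear.

### B. Light and Heavy Load

To estimate (10), we use the increasing concave function

$$
L(v)=\int_0^v\frac{dt}{(1+\sqrt t)^2}=2\ln(1+\sqrt v)-\frac{2\sqrt v}{1+\sqrt v}. \tag{14}
$$

**Lemma 4.** Let $U=U(\theta,\ell,\lambda)$ and $v=\dfrac{\lambda\theta}{2\ell(1-\theta)}$. Then

$$
U\le\frac{1+\ell/3}{\theta}\,L(v), \tag{15a}
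$$

$$
U\ge\frac{L(v')}{\theta}\quad\text{if } 0\le v'\le v\text{ and }(1+\sqrt{v'})^2(1-\theta)\le1, \tag{15b}
$$

$$
U\le\frac{\lambda}{\lambda+\ell}+\frac{\theta}{2(1-\theta)}, \tag{15c}
$$

$$
U\ge\frac{\lambda-1}{\lambda-1+\ell}\Big(1+\frac\theta2\Big)\quad\text{if }\lambda>1. \tag{15d}
$$

*Proof:* See Appendix E. □

**Theorem 3.** Let $c_0=0.432\ldots$ be the solution of $L(c_0^{-2})=1$. As the load tends to zero,

$$
\Pi_0(\lambda)=1+(c_0+o(1))\sqrt\lambda,\qquad \Pi(\rho)=1+(\sqrt6\,c_0+o(1))\sqrt\rho. \tag{16}
$$

As the load tends to infinity,

$$
\Pi_0(\lambda)\sim\frac{\lambda^2}{16\ln^2\lambda},\qquad \Pi(\rho)\sim\frac{\rho^2}{16\ln^2\rho}. \tag{17}
$$

*Proof:* See Appendix F. □

By (16), the loss vanishes at light load, but only as the square root of the load.

By (17), the loss at heavy load is polynomial, although the transmit energy is exponential. Frequency scaling explains this. Running every CPU $\sqrt P$ times faster multiplies the computation energy by $P$. It also reduces the idle share of the band to about $1/(2\sqrt P)$, which costs a factor of about $\exp(\lambda/(2\sqrt P))$ in transmit energy. The two factors agree when $\lambda=2\sqrt P\ln P$.

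### C. Hardware Limits

For a prescribed accuracy, the static point built in Appendix D multiplies each frequency by $\sqrt P$ and each average power by at most $P$. The guarantee from (13) therefore holds under (6) whenever the dynamic schedule leaves this headroom.

Without headroom, no energy guarantee is possible. Take two users whose uploads start as soon as they finish computing and run back to back until the round ends. Set the limits so that (6) holds with equality. A static design with the same accuracy can neither decrease $u_k$ nor increase $r_k$. The later user then needs the whole band, so the static problem is infeasible. A longer deadline always repairs this.

**Theorem 4.** Let $K\ge2$ and $c_K=[1-(1-1/K)^K]^{-1}<e/(e-1)$. Under any hardware limits, every dynamic schedule with deadline $T$ can be replaced by a static one with deadline $c_KT$ and the same energy. For a prescribed accuracy, no smaller factor guarantees that the energy does not increase.

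*Proof:* See Appendix G. □

### D. Complexity Analysis

By Theorem 1, the static optimum is the solution of a smooth convex program in $2K+1$ variables. The dynamic problem also involves the choice of an upload order.

For a prescribed accuracy, absorb $w(n)^3$ into $\alpha_k$ and $n$ into $\beta_k$. An instance is then given by rational numbers $\boldsymbol\alpha$, $\boldsymbol\beta$, and $\lambda$.

**Theorem 5.** The dynamic problem with a prescribed accuracy is strongly NP-hard, even without hardware limits. It has no fully polynomial-time approximation scheme unless P = NP.

*Proof:* See Appendix H. □

The proof uses the weight-space view of scheduling developed by Megow and Verschae [10]. A quadratic gadget was also used in [11] to reduce Partition to airplane refueling. Our reduction rests on a feature of the rate formula: weak and strong users respond differently to the price of airtime.

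## V. Numerical Results

We evaluate the closed-form bounds; no simulation is involved. We take $K=50$, $B=20$ MHz, $T=100$ s, and an upload of 28.1 kbits, as in [1]. These values give $\lambda\approx4.869\times10^{-4}I_0$. The table applies (13) for two illustrative round counts.

| $I_0$ | Lower bound (15b) | Upper bound (15a) | Worst-case extra energy |
|---|---|---|---|
| 10 | $U>1.03$ at $P=1.030$ | $U<0.98$ at $P=1.032$ | 3.0% to 3.2% |
| 100 | $U>1.03$ at $P=1.10$ | $U<0.99$ at $P=1.11$ | 10% to 11% |

Thus, with 100 rounds and no hardware limits, the best fixed partition never uses more than 11% extra energy, whatever the gains and workloads. Some instance with the same load, possibly with more users, loses more than 10%.

## VI. Conclusions

We have determined the worst-case energy cost of fixing the bandwidth partition in wireless FL. The fixed-partition problem is convex, and this reduces the comparison with dynamic reassignment to water-filling. The excess energy is of order $\sqrt\rho$ at light load, and the ratio is of order $\rho^2/\ln^2\rho$ at heavy load, with explicit constants. Recovering the loss exactly is strongly NP-hard. These results concern orthogonal access and the iteration-count model of [1].

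## Appendix A: Proof of Lemma 1

User $k$ executes $aA_kw(n)/\ln2$ cycles in a total time $Tu_k$. This gives its frequency in (6) and its computation energy in (3).

Let $BRx_k$ be the area used by user $k$ in one round. Then $r_k=s/(BRx_k)$, in agreement with (2). Jensen's inequality applied to (1) shows that the upload needs energy at least $(N_0s/g_k)h(r_k)$. Equality holds for a constant power spectral density. Multiplying by $I_0=an$ gives the transmit energy in (3) and the average power in (6).

In the static problem, a longer upload on the same subband needs less power and less energy. We may thus assume that the upload fills $[\tau_k,R]$. Then $b_k/B=x_k/(1-u_k)$, which gives (4).

In the dynamic problem, all users with $u_j\ge u_k$ transmit within an area $BR(1-u_k)$, so (5) is necessary. Conversely, order the users by increasing $u_k$. Give them the whole band in consecutive slots of lengths $x_kR$, with the last slot ending at $R$. By (5), the slot of user $k$ starts no earlier than $\tau_k$. □

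## Appendix B: Proofs of Theorem 1 and Lemma 2

By Hölder's inequality, a convergent sum of monomials with positive coefficients is log-convex in the logarithms of its variables. This class is closed under sums and products. It contains

$$
w(n)=\sum_{i\ge0}\frac{n^{-i}}{i+1},\qquad h(r)=\sum_{i\ge0}\frac{r^i}{(i+1)!},\qquad \frac1{1-u}=\sum_{i\ge0}u^i. \tag{B.1}
$$

It therefore contains every energy term and the left sides of (4) and (6). This proves convexity. The objective includes the monomials $n$, $u_k^{-2}$, and $nr_k$. Their exponent vectors span $\mathbb R^{2K+1}$, so the objective is strictly convex.

By (B.1), $w$ decreases from $\infty$ to $1$, and $h\ge1$. A bound on the energy terms thus bounds $n$ and $r_k$ from above. It also keeps $n-1$ and $u_k$ away from zero. Constraint (4) then keeps $r_k$ and $1-u_k$ away from zero. Hence the feasible sublevel sets are compact, and Theorem 1 follows.

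In Lemma 2, the termwise condition clearly gives $\Pi(\rho)\le P$. For the converse, let $\mathcal S\subset\mathbb R_+^{2K}$ consist of the vectors that are componentwise at least the energy terms of some static point. The arguments above show that $\mathcal S$ is convex and closed.

Suppose that a dynamic point has energy terms $\boldsymbol e$ with $P\boldsymbol e\notin\mathcal S$. Strict separation gives a vector $\boldsymbol\gamma$ with

$$
P\,\boldsymbol\gamma^T\boldsymbol e<\inf_{\boldsymbol y\in\mathcal S}\boldsymbol\gamma^T\boldsymbol y .
$$

Since $\mathcal S$ is closed upward, $\boldsymbol\gamma\ge0$. Adding a small positive constant to each coordinate of $\boldsymbol\gamma$ preserves the strict inequality. With $(\boldsymbol\alpha,\boldsymbol\beta)=\boldsymbol\gamma$, we obtain $E_{\rm S}>PE_{\rm D}$. The argument is unchanged when $n$ is fixed. □

## Appendix C: Proof of Lemma 3

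Let $\phi=\ln h$, $t=r/2$, and $\Lambda(t)=\coth t-1/t$. The Langevin function $\Lambda$ is increasing and satisfies $0<\Lambda(t)<\min\{1,t/3\}$. Since $h(r)=e^t\sinh(t)/t$, we have $\phi'(r)=(1+\Lambda(t))/2$. Hence

$$
\max\Big\{\frac12,\,1-\frac1r\Big\}\le\phi'(r)\le\min\Big\{1,\,\frac12+\frac r{12}\Big\}. \tag{C.1}
$$

From $\ell=\int_r^{\hat r}\phi'$, we obtain $\ell\le\hat r-r\le2\ell$ and

$$
\ell\le(\hat r-r)\Big(\frac12+\frac{\hat r}{12}\Big)\le\frac{\hat r-r}2+\frac{\ell\hat r}6 .
$$

These inequalities give (9). For $r>1$, (C.1) also gives $\hat r-r\le\ell r/(r-1)$, which is the remaining bound.

For concavity, put $\mu(r)=r\phi'(r)=t+t\Lambda(t)$. Then $\mu\le2t$, $\mu'\ge1/2$, and $\mu''=t\Lambda(t)/(2\sinh^2t)$, where the derivatives are taken in $r$. Using $\sinh^2t\ge t^2+t^4/3$, we find

$$
\mu\mu''\le\frac{t^3}{3\sinh^2t}\le\frac t{3+t^2}<\frac12\le2(\mu')^2 .
$$

Thus $1/\mu$ is convex, and so is its perspective $V(\xi)=\xi/\mu(1/\xi)$.

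Write $1/\hat r=\chi_\ell(1/r)$. Differentiating $\phi(\hat r)=\phi(r)+\ell$ gives $\partial_\ell\chi_\ell=-V(\chi_\ell)$, with $\chi_0(\xi)=\xi$. Therefore

$$
\chi_\ell'(\xi)=\exp\Big(-\int_0^\ell V'(\chi_y(\xi))\,dy\Big).
$$

Both $V'$ and $\chi_y$ are nondecreasing, so $\chi_\ell$ is concave. Its perspective $q_\ell(r)=r\chi_\ell(1/r)$ is then concave as well.

A nonnegative concave function on a half-line is nondecreasing. Finally, $q_\ell(0)=0$ and $q_\ell(r)\le r/\ell$, so $q_\ell$ is Lipschitz. □

## Appendix D: Proof of Theorem 2

Fix a dynamic point $(n,\boldsymbol u,\boldsymbol r)$. A point $(m,\hat{\boldsymbol u},\hat{\boldsymbol r})$ meets the termwise condition of Lemma 2 exactly when

$$
\hat u_k\ge\theta u_k,\qquad h(\hat r_k)\le e^\ell h(r_k)\qquad\forall k. \tag{D.1}
$$

The left side of (4) is smallest when (D.1) holds with equality. For $\ell>0$ and $\theta\max_ku_k<1$, this smallest value is

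$$
J_K(m)=\frac mn\sum_{k=1}^K\frac{x_k\,q_\ell(r_k)}{1-\theta u_k}. \tag{D.2}
$$

*Sufficiency.* Let $m$ be admissible and satisfy (12). Arrange the slots as in Appendix A, with the round scaled to $[0,1]$. Let $r(u)=r_k$ on slot $k$, and let $r(u)=0$ elsewhere. Then $\int_0^1r=\sum_kx_kr_k=\rho n$.

Since $u\ge u_k$ on slot $k$, we have

$$
J_K(m)\le\frac mn\,U(\theta,\ell,\rho n)\le1.
$$

Lemma 2 now gives $\Pi(\rho)\le P$.

*Necessity.* Assume that $\Pi(\rho)\le P$, and fix $n$. The admissible values of $m$ form an interval $(m_-,Pn)$, where $m_->1$ is the point at which $\theta=1$. Let $\mathcal R$ be the convex set of positive continuous functions on $[0,1]$ with integral $\rho n$. For $m\in[m_-,Pn]$ and $r\in\mathcal R$, define

$$
J(m,r)=\frac mn\int_0^1\frac{q_\ell(r(u))}{1-\theta u}\,du,
$$

where $q_0=1$. At the endpoints, $J(m_-,r)=\infty$ and $J(Pn,r)\ge P>1$.

We first show that

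$$
\min_{m\in[m_-,Pn]}J(m,r)\le1\qquad\forall r\in\mathcal R. \tag{D.3}
$$

Cut $[0,1]$ into $K+1$ intervals on which $r$ has equal integrals. Leave the first interval empty and assign the others to $K$ users. Let $u_k$ be the left endpoint of user $k$'s interval, let $x_k$ be its length, and put $r_k=\rho n/(Kx_k)$. This point satisfies (5). As $K\to\infty$, the mesh tends to zero, and the step function with values $r_k$ converges to $r$ on $(0,1]$.

Lemma 2 supplies a static point satisfying (D.1) for some $m_K$. If $m_K\ge Pn$, then $\hat r_k\le r_k$, and the left side of (4) is at least $P\sum_kx_k$. This exceeds one for large $K$. Hence $m_K<Pn$ for large $K$, and a subsequence converges to some $m$.

Feasibility requires $\theta(m_K)\max_ku_k<1$. Since $\max_ku_k\to1$, we get $m\ge m_-$. Fatou's lemma applied to $J_K(m_K)\le1$ gives $J(m,r)\le1$. This proves (D.3).

Next, we show that one value of $m$ serves all profiles. We use Sion's theorem [12]. Let $X$ and $Y$ be convex subsets of topological vector spaces, with $X$ compact. Let a real function on $X\times Y$ be lower semicontinuous and quasiconvex on $X$, and upper semicontinuous and quasiconcave on $Y$. Then its $\min_X\sup_Y$ and $\sup_Y\min_X$ are equal.

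By (B.1), $\ln h(e^y)$ is increasing and convex in $y$. Hence $\ln\hat r$ is concave in $\ell$, and $\ell$ is affine in $\ln m$. Also, $\ln\theta$ is convex in $\ln m$. The integrand of $J$, including the factor $m/n$, is therefore log-convex in $\ln m$.

It follows that $J(\cdot,r)$ is quasiconvex. It is continuous on $(m_-,Pn]$ and tends to infinity at $m_-$. For $m>m_-$, Lemma 3 shows that $J(m,\cdot)$ is concave and continuous in the uniform norm.

Sion's theorem thus applies to $\min\{J,2\}$. Together with (D.3), it gives one $m$ with $J(m,r)\le1$ for all $r\in\mathcal R$. This $m$ cannot be an endpoint, so it is admissible. Finally, $\mathcal R$ is $L^1$-dense among the profiles in (10), and $q_\ell$ is Lipschitz. This proves (12).

For a prescribed accuracy, set $m=m_K=n$ throughout. The same arguments, without the minimax step, give (13). □

## Appendix E: Proof of Lemma 4

First replace $q_\ell(r)$ in (10) by $r/(r+2\ell)$. Substitute $r=2\ell\pi$ and $y=(1-\theta u)/(1-\theta)$. The problem becomes

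$$
\sup\Big\{\frac1\theta\int_1^{1/(1-\theta)}\frac{\pi(y)}{1+\pi(y)}\frac{dy}y\ :\ \pi\ge0,\ \int\pi\,dy=v\Big\}.
$$

Extend the domain to $[1,\infty)$ and put $z=1+\sqrt v$. The function $\pi^*(y)=(z/\sqrt y-1)_+$ maximizes $\frac{\pi}{(1+\pi)y}-\frac\pi{z^2}$ at every $y$. It also satisfies

$$
\int_1^\infty\pi^*dy=(z-1)^2=v,\qquad \int_1^\infty\frac{\pi^*}{1+\pi^*}\frac{dy}y=2\ln z-\frac{2(z-1)}z=L(v).
$$

Hence $\pi^*$ is optimal on the extended domain, and (9) gives (15a).

Under the conditions of (15b), the corresponding function for $v'$ is supported in the original domain. The lower bound in (9) and the monotonicity of $q_\ell$ then give (15b).

Since $q_\ell\le1$, we have

$$
\frac{q_\ell(r)}{1-\theta u}\le\frac r{r+\ell}+\frac{\theta u}{1-\theta}.
$$

Integration and Jensen's inequality give (15c). For (15d), take $r(u)\equiv\lambda$, and use $1/(1-\theta u)\ge1+\theta u$ with the last bound of Lemma 3. □

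## Appendix F: Proof of Theorem 3

*1) Light load, prescribed accuracy.* Put $P=e^{c\sqrt\lambda}$ in (13), for a constant $c>0$. As $\lambda\to0$, we have $\theta\to1$, $\ell\to0$, and $v\to c^{-2}$. By (15a) and (15b), $U\to L(c^{-2})$. Thus (13) eventually holds if $c>c_0$ and eventually fails if $c<c_0$.

*2) Light load, upper bound for $\Pi$.* Given $n=1/(1-\eta)$, choose $m=1/(1-\eta P^{-1/3})$. With $y=\ln(1/\eta)$, the quantity

$$
w(n)\sqrt\eta=\frac{y}{2\sinh(y/2)}
$$

decreases in $y$. Hence $w(m)/w(n)\le P^{1/6}$, so $\theta\le P^{-1/4}$. Moreover,

$$
e^\ell-1=n(P-P^{2/3})+P^{2/3}-1\ge n(P-P^{2/3}). \tag{F.1}
$$

In particular, $m$ is admissible.

Since $U$ increases in $\theta$, we may apply (15a) at $\theta=P^{-1/4}$. By (F.1), the argument of $L$ is at most $h(\ell)v_1$, where

$$
v_1=\frac{\rho}{2(P-P^{2/3})(P^{1/4}-1)}.
$$

Concavity gives $L(h(\ell)v_1)\le h(\ell)L(v_1)$. We also have $m/n=Pe^{-\ell}$ and, with $\mu$ as in Appendix C,

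$$
e^{-\ell}h(\ell)=\frac1{1+\mu(\ell)}\le\frac1{1+\ell/2}.
$$

Therefore

$$
\frac mn\,U\le P^{5/4}\,\frac{1+\ell/3}{1+\ell/2}\,L(v_1)\le P^{5/4}L(v_1).
$$

This bound does not depend on $n$. For $P=e^{c\sqrt\rho}$, it tends to $L(6/c^2)$ as $\rho\to0$. The limit is below one when $c>\sqrt6\,c_0$.

*3) Light load, lower bound for $\Pi$.* Let $P=e^{c\sqrt\rho}$ with $0<c<\sqrt6\,c_0$. Put $\gamma_n=-3nw'(n)/w(n)>0$. By (B.1), $n\gamma_n\to3/2$ as $n\to\infty$. We can therefore fix $n$ and $v'$ with

$$
\frac{4n\gamma_n}{(1+\gamma_n)^2c^2}>v'>c_0^{-2}. \tag{F.2}
$$

As $\rho\to0$, the admissible interval shrinks to $n$. The limits below are uniform over this interval.

Put $\delta=\ln(n/m)$. By (11) and the mean value theorem,

$$
\ell=\ln P+\delta,\qquad 2\ln(1/\theta)=\ln P-\gamma\delta,
$$

where $\gamma\to\gamma_n$. Both quantities are positive, and

$$
\gamma\ell+2\ln(1/\theta)=(1+\gamma)\ln P.
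$$

Hence $\theta\to1$, and the arithmetic–geometric mean inequality gives

$$
2\ell\ln(1/\theta)\le\frac{(1+\gamma)^2c^2\rho}{4\gamma}.
$$

By (F.2), $v=\rho n/[2\ell(1/\theta-1)]$ eventually exceeds $v'$. Then (15b) gives $\frac mnU\ge(1-o(1))L(v')>1$ for every admissible $m$. Thus $\Pi(\rho)>P$, which completes (16).

*4) Heavy load, prescribed accuracy.* By (15c), condition (13) holds if

$$
\lambda\le(2\sqrt P-3)\ln P. \tag{F.3}
$$

By (15d), it fails if $\lambda>1+2\sqrt P\ln P$. These two facts give $\sqrt{\Pi_0(\lambda)}\sim\lambda/(4\ln\lambda)$.

*5) Heavy load, upper bound for $\Pi$.* Fix $\epsilon>0$, and let $\sqrt P=(1+2\epsilon)\rho/(4\ln\rho)$.

If $n\le1+\epsilon$, take $m=n$. Then (F.3) holds with $\lambda=\rho n$ for large $\rho$.

If $n>1+\epsilon$, take $m=1+\epsilon/2$. Then $\ell>0$ and $\theta\le\sqrt{w(m)^3/P}\to0$. By (15c), $U\le1+o(1)$ uniformly in $n$, while $m/n\le(1+\epsilon/2)/(1+\epsilon)$.

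Hence (12) holds for all $n$ once $\rho$ is large.

*6) Heavy load, lower bound for $\Pi$.* Fix $\epsilon\in(0,1)$. Let $\sqrt P=(1-\epsilon)\rho/(4\ln\rho)$ and $n=1+1/\rho$. Suppose that an admissible $m$ satisfies (12).

Here $\rho n=\rho+1$ and $\ell\le\ln(Pn)=(2+o(1))\ln\rho$. By (15d),

$$
m\Big(1+\frac\theta2\Big)\le n\Big(1+\frac\ell\rho\Big)\le1+(2+o(1))\frac{\ln\rho}\rho. \tag{F.4}
$$

In particular, $m-1=O(\ln\rho/\rho)$. It follows that $w(m)\ge\ln\frac1{m-1}\ge(1-o(1))\ln\rho$, whereas $w(n)\sim\ln\rho$. Hence

$$
\frac\theta2\ge\frac{1-o(1)}{2\sqrt P}=\frac{2-o(1)}{1-\epsilon}\cdot\frac{\ln\rho}\rho .
$$

For large $\rho$, this contradicts (F.4). Thus $\Pi(\rho)>P$, which completes (17). □

## Appendix G: Proof of Theorem 4

Keep $\eta$, all frequencies, and all spectral efficiencies, and lengthen the round to $cR$ with $c=c_K$. The energies are unchanged, and the average powers decrease. User $k$ now needs the bandwidth fraction $x_k/(c-u_k)$.

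Number the users by decreasing $u_k$, and put $Y_k=c-1+\sum_{j\le k}x_j$. By (5), $c-u_k\ge Y_k$ and $Y_K\le c$. The arithmetic–geometric mean inequality gives

$$
\sum_k\frac{x_k}{c-u_k}\le\sum_k\Big(1-\frac{Y_{k-1}}{Y_k}\Big)\le K\Big(1-\Big(\frac{c-1}c\Big)^{1/K}\Big)=1. \tag{G.1}
$$

For tightness, let the $Y_k$ be geometric, take $u_k=c_K-Y_k$, and let $Y_K\uparrow c_K$. The left side of (G.1) tends to one. For a fixed $c'\in[1,c_K)$, we thus eventually have $\sum_kx_k/(c'-u_k)>1$.

No static design with deadline $c'T$ and the same accuracy can then match all $2K$ energies of this schedule. The separation argument of Appendix B supplies weights for which the optimal static energy is strictly larger. □

## Appendix H: Proof of Theorem 5

We reduce from 3-Partition, which is strongly NP-complete [13]. An instance consists of integers $d_1,\dots,d_{3\nu}\in(D/4,D/2)$ with sum $S=\nu D$. It is a yes-instance exactly when some ordering has all of $D,2D,\dots,(\nu-1)D$ as prefix sums. By scaling, we may assume that $S$ exceeds any fixed constant. All implied constants below are absolute.

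*Construction.* Let $N=S^{10}$. Let $\sigma$ be a multiple of $1/N$ within $1/N$ of $1/2-1/e>0$. We create the following users, each with a parameter $\omega_k$.

- One *anchor* has $\omega=1$ and $\beta=N^8$.
- For each $j$, one *item* has $\omega=d_j/N$ and $\beta=2(Nd_j+d_j^2/4-1/3)^2$.
- For each $i=1,\dots,\nu-1$, there are $S^6$ *separators* of type $i$, with $\omega=(1+\sigma iD/N)/N^2$ and $\beta=1$.

Put $\epsilon=N^{-10}$, $\lambda=K\epsilon$, and $\alpha_k=\omega_k/(2\epsilon)$. The number of users and all numerators and denominators are polynomial in $S$. Also, $\sum_k\omega_k\le2$.

*Linearization.* For an upload order $\preceq$, define

$$
y_k=\sum_{j\succeq k}\frac1{r_j},\qquad W_k=\sum_{j\preceq k}\omega_j,\qquad \Phi_k(W)=\min_{r>0}\Big(\frac Wr+\beta_kh(r)\Big).
$$

A feasible point, ordered by increasing $u_k$, has $u_k\le1-\epsilon y_k$. Hence $u_k^{-2}\ge1+2\epsilon y_k$. Since $\sum_k\omega_ky_k=\sum_kW_k/r_k$, we obtain

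$$
E-\sum_k\alpha_k\ge\sum_k\Phi_k(W_k). \tag{H.1}
$$

The minimizer in $\Phi_k(W)$ solves $(r-1)e^r+1=W/\beta_k$, and $\Phi_k'(W)=1/r$. The left side of this equation is $r^2/2+r^3/3+\cdots$. Expanding at $r=0$ and at $r=1$ gives

$$
\Phi_k'(W)=\sqrt{\frac{\beta_k}{2W}}+\frac13+O\Big(\sqrt{\frac W{\beta_k}}\Big)\quad\text{as }W/\beta_k\to0, \tag{H.2}
$$

$$
\Phi_k'(W)=1-\frac{W-1}e+O((W-1)^2)\quad\text{for }\beta_k=1,\ W\to1. \tag{H.3}
$$

Suppose that the anchor is not first. By (H.2), moving it to the front lowers its term in (H.1) by at least $N^2/2$. For every other user, the choice $r=\beta_k^{-1/2}$ shows that

$$
\beta_k\le\Phi_k(W)\le\beta_k+3\sqrt{\beta_k}\qquad\text{for }0<W\le2.
$$

The other terms therefore rise by only $O(NS)$ in total. Hence the anchor is first in every order that minimizes the right side of (H.1).

For such an order, take the minimizing $r_k$ and put $u_k=1-\epsilon y_k$. Then $y_k=O(N^4)$, so the point is feasible. The slack in (H.1) is $O(\epsilon N^8)$. Thus

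$$
E_{\rm D}=\sum_k\alpha_k+\min_{\preceq}\sum_k\Phi_k(W_k)+O(N^{-2}). \tag{H.4}
$$

*The gap.* With the anchor first, write $W_k=1+z_k/N$. Each $z_k$ lies within $2S^{-3}$ of a prefix sum of the items. Define

$$
G(W)=N^2\Big(\frac{(W-1)^2}2-\frac{(W-1)^3}{12}\Big),\qquad \psi_k(W)=\Phi_k(W)-G(W)+G(W-\omega_k).
$$

By telescoping, $\sum_k\Phi_k(W_k)-\sum_k\psi_k(W_k)$ does not depend on the order. For $W=1+z/N$ with $0\le z\le S+1$, we have

$$
\psi_k'(W)=\Phi_k'(W)-N^2\omega_k\Big(1-\frac z{2N}+\frac{\omega_k}4\Big).
$$

For item $j$, (H.2) gives $\Phi_k'=Nd_j+d_j^2/4-d_jz/2+O(S^3/N)$. Hence $\psi_k'=O(S^3/N)$. For a separator of type $i$, (H.3) gives $\psi_k'=\sigma(z-iD)/N+O(S^2/N^2)$.

Integrating and summing over the users yields

$$
N^2\sum_k\Phi_k(W_k)=C+\frac\sigma2\sum_{\text{separators }k}(z_k-i_kD)^2+O(S^5). \tag{H.5}
$$

Here $i_k$ is the type of separator $k$. The constant $C$ does not depend on the order. It is an explicit expression in the data and the values $\Phi_k(1)$, so it can be computed to within one in polynomial time.

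In a yes-instance, place the separators of type $i$ at the prefix sum $iD$. The sum of squares in (H.5) is then at most $S^7\cdot4S^{-6}=4S$.

In a no-instance, every order misses some $iD$. Each of the $S^6$ separators of that type has $|z_k-iD|\ge1-2S^{-3}$. The sum of squares is then at least $S^6/2$.

By (H.4) and (H.5), the two cases are separated by a computable threshold, with a gap $\Omega(S^6/N^2)$ in $E_{\rm D}$. This proves strong NP-hardness. Since $E_{\rm D}$ is bounded by a polynomial in $S$, a fully polynomial-time approximation scheme would also distinguish the two cases. □
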